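# Precise Bounds Propagation along Rule Chains and Rule Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Thöne, Güntzer and Kießling determined the precise bounds that follow from two chained bidirectional rules with interval probabilities. For longer chains, the precise upper bound has so far been obtained from a linear program. We give an analytical solution for any number $n$ of rules, including all extreme cases. In the regular case the upper bound is a minimum of $2+n(n+1)/2$ explicit terms. For $n\ge2$ none of them can be omitted, yet the minimum can be found with $O(n)$ operations. The proof rests on a local calculus that propagates convex polygons. On trees of rules, this calculus gives precise bounds for every conjunctive conclusion, negation included, with $O(n\log^2 n)$ operations.

## 1 Introduction

Bounds for conditional probabilities can be deduced globally, by linear programming, or locally, by inference rules. The global method is always precise. Local rules are cheaper and show where a bound comes from, but they may lose information at every step.

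The basic local pattern is rule chaining: from intervals for $P(B|A)$, $P(A|B)$, $P(C|B)$ and $P(B|C)$, infer an interval for $P(C|A)$. After partial solutions in [DuPr 88] and [DPT 90], it was settled by the precise rule chaining theorem (PRC) of [TGK 92, Theorem 3.2]. Later versions add taxonomic knowledge ([Luk 98]) or use a coherence semantics ([GPS 15]), still for three events. Longer chains were posed as an open problem in [DPT 90]. According to [ADP 91, Proposition 3], the rule for two links can be iterated without loss. An example in section 3.1 shows that this fails, even with PRC as the iterated rule.

The strongest result we know is due to Lukasiewicz ([Luk 99]). He treats trees of bidirectional rules and conjunctive queries without negation. For point probabilities he computes both precise bounds locally in linear time. For intervals he does so for the lower bound only. The upper bound is obtained from a linear program with linearly many variables and polynomially many inequalities. The two lower bounds of each rule are assumed to be positive; he remarks that they may also vanish together. Related work on trees ([WaGl 17], [PaNa 19]) starts from exactly known marginals.

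We show that the linear program can be dispensed with when the premise is a basic event.

- For chains of any length we extend PRC to a closed formula, with no positivity assumption on the bounds. It can be evaluated with $O(n)$ operations.
- For trees we compute both precise bounds by local rules with $O(n\log^2n)$ operations. The conclusion may contain negated events, and any lower bound may be zero.

Operations are arithmetic operations and comparisons throughout.

Several ingredients come from [Luk 99]: the three quantities called $\alpha,\beta,\gamma$ below, the division of the work into chaining and fusion steps, and the gluing of models. These three quantities suffice for point probabilities. Our main observation is that an interval adds at most one further linear inequality, and that all later links transform this inequality by a fixed affine rule.

Section 2 develops the calculus and proves it exact. Section 3 derives the precise bounds, first for chains and then for trees. Section 4 lists what remains open.

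## 2 A Calculus of Polygons

### 2.1 Rules, Regions and Inference

**Definition 2.1 (Rule tree)**
A *link* from $B$ to $C$ is a bidirectional rule
$$P(C|B)\in[l,u],\qquad P(B|C)\in[v,w],$$
with nonempty subintervals of $[0,1]$ such that $u=0\iff w=0$. A *rule tree* is a rooted tree of distinct basic events with a link from each node to each of its children. A *model* is a probability space in which all nodes have positive probability and all links hold. Bounds are *precise* if they are the infimum and supremum over all models.

No logical relations among the nodes are presupposed. For a link with $v>0$ we have $u>0$, and we put
$$r=\frac uv,\qquad f(a)=1-l+\frac{l\,a}{v},\qquad g(a)=1-u+\frac{u\,a}{v}.$$
Thus $g(a)\le f(a)\le1$ for $a\le v$, and $1\le f(a)\le g(a)$ for $a\ge v$.

**Definition 2.2 (Region)**
Let $T$ be a rule tree with root $B$, and $E$ a Boolean combination of its nodes. A point $(s,t)$ is *realized* if some model contains an event $D\subseteq E$ with
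$$s=\frac{P(BD)}{P(B)},\qquad t=\frac{P(\overline BD)}{P(B)}.$$
The *region* $Q(T,E)$ is the closure of the set of realized points. We always abbreviate $m=s+t$.

**Definition 2.3 (Summary)**
Let $\alpha\in[0,1]$, let $\beta,\gamma\in[0,\infty]$, and let $S$ be a finite set of pairs $(a,b)$ with $a\ge1$ and $b>0$. We call $(\alpha,\beta,\gamma,S)$ a *summary* of $Q$ if
$$Q=\{(s,t)\ge0:\ s\le\alpha,\ \ t\le\beta,\ \ m\le\gamma,\ \ s+bm\le a\text{ for all }(a,b)\in S\}$$
and $\gamma=\sup_Q m$. The *corner* of the summary is
$$\zeta=\min\Big(\gamma,\ \min_{(a,b)\in S}\frac{a-\alpha}{b}\Big).$$

Taking $D=BE$ shows that a summary of $Q(T,E)$ yields the precise upper bound:
$$\sup P(E|B)=\max\{s:(s,0)\in Q\}=\min\Big(\alpha,\ \gamma,\ \min_{(a,b)\in S}\frac a{1+b}\Big).\tag{1}$$
Every summary has $\gamma\le\alpha+\beta$. Hence, for $m\ge\alpha$,
$$(\alpha,\,m-\alpha)\in Q\iff m\le\zeta.\tag{2}$$
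If $\gamma>0$ and $\alpha<1$, then $\zeta>0$. If $\gamma=\infty$, then $\beta=\infty$ and $S=\emptyset$, so $Q$ is the *strip* $\Sigma(\alpha)=[0,\alpha]\times[0,\infty)$.

**Inference Rules**

**(R1) Start.** Let $T$ be a single node $B$. The region for $E=B$ has the summary $(1,0,1,\emptyset)$. The regions for $\overline B$, the sure event and the impossible event are $\Sigma(0)$, $\Sigma(1)$ and $\{0\}$.

In the next two rules, $T'$ arises from a tree $T$ with root $C$ by adding a new root $B$ and a link from $B$ to $C$. Let $Q=Q(T,E)$ have the summary $(\alpha,\beta,\gamma,S)$ with corner $\zeta$, and let $Q'=Q(T',E)$. If $Q=\{0\}$, then $Q'=\{0\}$. Otherwise:

**(R2) Chaining, $v>0$.** The region $Q'$ has the summary
$$\alpha'=\min(1,\,f(\alpha),\,u+r\beta),\qquad\beta'=r(\beta+1-v),\qquad\gamma'=r\gamma,$$
$$S'=\{(g(a),b):(a,b)\in S\}\ \cup\ \Big\{\Big(1,\frac{v-\alpha}{\zeta}\Big)\Big\},$$
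where the last pair is included only if $\alpha<v$ and $\zeta<\infty$.

**(R3) Chaining, $v=0$.** We have $Q'=\Sigma(\omega)$, where $\omega=u$ if $\beta=0$, $\omega=1-l$ if $\alpha=0$, and $\omega=1$ otherwise.

In the last two rules, $T$ is the union of trees $T_1,T_2$ that share their root and nothing else, and $Q_i=Q(T_i,E_i)$.

**(R4) Conjunction.** $Q(T,E_1E_2)=Q_1\cap Q_2$.

**(R5) Disjunction.** $Q(T,E_1\cup E_2)=(Q_1+Q_2)\cap\{s\le1\}$, where $+$ is the Minkowski sum.

### 2.2 Exactness of the Calculus

**Theorem 2.4 (Exactness)**
*If the input regions have summaries, then (R1)–(R5) are correct and the output region has a summary. In (R4) and (R5) it can be chosen with $|S|\le|S_1|+|S_2|$.*

Only ratios of probabilities matter, so we may work with finite measures $\mu$ of any total mass. We use three standard constructions.

- *Padding.* Mass may be added outside $D$ and outside all nodes.
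- *Shrinking.* After taking the product with $[0,1]$, every event has subsets of every smaller measure. So the realized points are closed downwards in the nonnegative quadrant. Consequently, if $(s,t)$ lies in a region, then $\theta(s,t)$ is realized for all $0\le\theta<1$.
- *Gluing.* Suppose two spaces are partitioned into finitely many cells, and corresponding cells have equal mass. Give the product of each pair of corresponding non-null cells the product measure, divided by their common mass. The union of these products carries copies of both spaces, in which the two partitions coincide.

The following lemmas refer to the situation of (R2) and (R3).

**Lemma 2.5 (Transfer of inequalities)**
*Let $v>0$.*

(a) *If $s+bm\le a$ on $Q$, with $a,b\ge0$, then $s+bm\le\max(f(a),g(a))$ on $Q'$.*

(b) *On $Q'$ we have $s\le u+r\beta$, $t\le r(\beta+1-v)$ and $m\le r\gamma$.*

(c) *Let $0\le\hat\alpha<v$ and $0<\hat\zeta<\infty$. Suppose that $Q$ satisfies $s\le\hat\alpha$, and that it satisfies either $m\le\hat\zeta$ or $s+(a-\hat\alpha)m/\hat\zeta\le a$ for some $a\ge1$. Then $s+(v-\hat\alpha)m/\hat\zeta\le1$ on $Q'$.*

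**Proof:** Take a model of $T'$ with $\mu(B)=1$. Put $q=\mu(BC)\in[l,u]$ and $p=\mu(C)\le q/v$. An event $D\subseteq E$ realizes points $(s,t)\in Q$ and $(s',t')\in Q'$ with
$$m'=pm,\qquad s'\le1-q+ps,\qquad s'\le q+pt,\qquad t'\le p-q+pt.$$
This gives (b). Under the hypothesis of (a) it gives $s'+bm'\le1-q+qa/v$. The right side is affine in $q$, which proves (a).

For (c) we first obtain $s+(v-\hat\alpha)m/\hat\zeta\le v$ on $Q$. In the first alternative this is immediate. In the second it is a convex combination of the two given inequalities, with weight $(v-\hat\alpha)/(a-\hat\alpha)$ on the latter. Now apply (a), using $f(v)=g(v)=1$. ∎

**Lemma 2.6 (Attaching a root)**
*Let $0\le s'\le1$ and $t'\ge0$. Then $(s',t')\in Q'$ provided there are $q\in[l,u]$, $p>0$ and $X$ such that $q/p\in[v,w]$, $(X,m'-X)\in pQ$, and*
$$s'-1+q\ \le\ X\ \le\ \min(s'+p-q,\ t'+q).\tag{3}$$
*For all such $q$ and $p$, the interval described by (3) is nonempty.*

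**Proof:** The left end of (3) is at most $\min(s',q)$, and the right end is at least $\min(s',q)$. This proves the last sentence.

Condition (3) persists when $X,s',t'$ are multiplied by $\theta\in[0,1)$. Since $Q'$ is closed, we may therefore assume a model of $T$ and an event $D\subseteq E$ with $\mu(C)=p$, $\mu(CD)=X$ and $\mu(D)=m'$. There is a number $e$ with
$$\max(0,\ X-p+q,\ X-t',\ s'-1+q)\ \le\ e\ \le\ \min(X,\ q,\ s').$$
Indeed, three of the twelve required comparisons are (3). The others follow from nonnegativity, $X\le\min(p,m')$, $q\le\min(1,p)$ and $s'\le1$.

After padding, choose subsets of $CD$, $C\overline D$, $\overline CD$ and $\overline C\,\overline D$ with masses $e$, $q-e$, $s'-e$ and $1-q-s'+e$. The bounds on $e$ make this possible. Their union $B$ has $\mu(B)=1$, $\mu(BC)=q$ and $\mu(BD)=s'$. ∎

**Proof of Theorem 2.4:** Rule (R1) is immediate. If $Q=\{0\}$, then $E$ is null in every model of $T$. Lemma 2.6 with $X=s'=t'=0$ supplies a model of $T'$, so $Q'=\{0\}$.

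*Rule (R2).* By Lemma 2.5, $Q'$ satisfies all the listed inequalities; for the new pair use part (c) and the definition of $\zeta$. Also $g(a)\ge1$ for $a\ge1$. Every model of $T$, scaled to $\mu(C)=r$ and padded, admits an event $B$ with $\mu(B)=1$ and $\mu(BC)=u$. Hence $\sup_{Q'}m=r\gamma$.

Conversely, let $(s',t')$ satisfy the listed inequalities. Points with $s'<1$ are dense among these, so assume $s'<1$.

(i) $s'\le g(\alpha)$. Take $q=u$ and $p=r$. The numbers $X$ with $(X,m'-X)\in rQ$ form the interval
$$\max(0,\ m'-r\beta)\ \le\ X\ \le\ \min\Big(m',\ r\alpha,\ \min_{(a,b)\in S}(ra-bm')\Big).\tag{4}$$
It is nonempty, because $m'\le r\gamma$ and $m$ takes every finite value in $[0,\gamma]$ on $Q$. The intervals (3) and (4) meet if each left end is at most the other right end. Apart from trivial ones, these comparisons read
$$t'\le r(\beta+1-v),\qquad s'\le u+r\beta,\qquad s'\le g(\alpha),\qquad s'+bm'\le g(a).$$
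All of them hold, so Lemma 2.6 applies.

(ii) $s'>g(\alpha)$. Then $g(\alpha)<1$, so $\alpha<v$. Since $s'\le f(\alpha)$, some $q\in[l,u]$ satisfies $s'=1-q+q\alpha/v$. As $s'<1$, we have $q>0$. Put $p=q/v$ and $X=p\alpha$. Then $X$ is the left end of (3), and $X\le s'\le m'$.

Because $1-s'=p(v-\alpha)$, the inequality of the new pair says $m'\le p\zeta$. This is also true if $\zeta=\infty$. By (2), $(X,m'-X)\in pQ$, and Lemma 2.6 applies.

*Rule (R3).* If $\beta=0$, then $D\subseteq C$ up to a null set, so $s\le u$ on $Q'$. If $\alpha=0$, then $CD$ is null, so $s\le1-l$ on $Q'$. Thus $Q'\subseteq\Sigma(\omega)$.

For $(s',t')\in\Sigma(\omega)$ we choose $q$ and $X$ as follows.

- If $\beta=0$, then $Q$ contains an initial segment of the $s$-axis. Take $q=u$ and $X=m'$.
- If $\alpha=0$, then $Q$ contains an initial segment of the $t$-axis. Take $q=l$ and $X=0$.
- Otherwise $Q$ contains all sufficiently small nonnegative points. Take $q=u$ and $X=\max(0,s'-1+u)$.

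In each case Lemma 2.6 applies for all large $p$. Note that $w=0$ forces $q=0$.

*Rule (R4).* The inclusion "$\subseteq$" is clear. Let $(s,t)\in Q_1\cap Q_2$ and $\theta<1$. Realize $\theta(s,t)$ in models of $T_1$ and $T_2$ in which the root $B$ has mass 1. Pad them to the same total mass and glue along the partition generated by $B$ and $D$. This realizes $\theta(s,t)$ for $E_1E_2$.

*Rule (R5).* For "$\subseteq$", split $D$ into $DE_1$ and $D\overline{E_1}$. Conversely, let $(s_i,t_i)\in Q_i$ with $s_1+s_2\le1$, and let $\theta<1$. Realize $\theta(s_i,t_i)$ by $D_i\subseteq E_i$ in a model of $T_i$ with $\mu(B)=1$. Pad both models to the same large mass. In the first, choose any event $D_2$ disjoint from $D_1$ with coordinates $\theta(s_2,t_2)$. In the second, choose $D_1$ likewise. Glue along the partition generated by $B,D_1,D_2$, and take $D=D_1\cup D_2$.

It remains to find summaries in these two rules. For an intersection, take the inequalities of both inputs and lower $\gamma$ to $\sup m$. A sum with a strip is a strip. In a sum of bounded polygons, each edge has the outer normal of an edge of a summand. So an edge that is not parallel to an axis or to the line $m=0$ lies on a line $s+bm=a+a^*$. Here $(a,b)$ belongs to the summary of one summand, and $a^*\ge0$ is the maximum of $s+bm$ on the other. Hence $a+a^*\ge1$, and there are at most $|S_1|+|S_2|$ such edges. The cut $s\le1$ ensures $\alpha\le1$. ∎

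## 3 Precise Bounds for Chains and Trees

### 3.1 The Precise Chaining Theorem for $n$ Rules

Consider a chain $A_0,A_1,\dots,A_n$ with links
$$P(A_i|A_{i-1})\in[l_i,u_i],\qquad P(A_{i-1}|A_i)\in[v_i,w_i].$$
If $v_i>0$, let $r_i,f_i,g_i$ belong to link $i$. If all $v_i$ are positive, we define
$$\gamma_k=\prod_{i>k}r_i,\qquad\beta_k=\sum_{i>k}r_{k+1}\cdots r_i\,(1-v_i),$$
$$c_k=u_k+r_k\beta_k,\qquad G_j=1+\sum_{i<j}r_1\cdots r_i\,(1-v_i),$$
and, for $0\le j<k\le n$,
$$\alpha_{jk}=f_{j+1}\circ\dots\circ f_{k-1}(c_k),\qquad\zeta_{jk}=\gamma_{k-1}\prod_{j<i<k}\frac{l_i}{v_i}.$$
An empty composition is the identity. The terms of the upper bound are
$$M_k=\alpha_{0k}\quad(1\le k\le n),\qquad N_{jk}=\frac{G_j\,\zeta_{jk}}{\zeta_{jk}+v_j-\alpha_{jk}}\quad(1\le j<k\le n),$$
with the convention that $N_{jk}=\infty$ unless $\alpha_{jk}<v_j$.

**Theorem 3.1 (Precise chaining of $n$ rules)**
*The precise lower bound for $P(A_n|A_0)$ is $z_1=\lambda_0$, where $\lambda_n=1$ and*
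$$\lambda_{i-1}=\begin{cases}l_i\cdot\max\big(0,\ 1-(1-\lambda_i)/v_i\big)&\text{if }v_i>0&[1]\\ l_i&\text{if }v_i=0,\ \lambda_i=1&[2]\\ 0&\text{otherwise.}&[3]\end{cases}$$
*The precise upper bound is*
$$z_2=\begin{cases}\min\big(1,\ \gamma_0,\ \min_kM_k,\ \min_{j<k}N_{jk}\big)&\text{if all }v_i>0&[4]\\ \min\big(1,\ f_1\circ\dots\circ f_{h-1}(\omega)\big)&\text{if }h\text{ is the first index with }v_h=0,&[5]\end{cases}$$
*where*

- *$\omega=u_h$ if $v_i=1$ for all $i>h$;*
- *$\omega=1-l_h$ if some $k>h$ has $u_k=0$, $l_i=1$ for $h<i<k$, and $v_i=1$ for $i>k$;*
- *$\omega=1$ otherwise.*

*Both bounds can be computed with $O(n)$ operations.*

For $n=2$ this is PRC. The terms $1,\gamma_0,M_1,M_2$ are the first four terms in case [4] of that theorem. The term
$$N_{12}=\frac{u_2}{v_2(v_1-u_2)+u_2}$$
is the fifth, which [TGK 92] added to the bound of [DPT 90]. Our case [5] reduces to their cases [5]–[8].

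The recursion [1] for the lower bound is already in [Luk 99]. The new parts are the upper bound, its evaluation in linear time, and the treatment of all extreme cases for $n>2$.

**Proof: $z_1$ is the greatest lower bound**

Take $E=\overline{A_n}$. The region at $A_n$ is $\Sigma(0)$. Rule (R2) turns $\Sigma(\delta)$ into $\Sigma(\min(1,f(\delta)))$. Rule (R3) turns it into $\Sigma(1-l)$ if $\delta=0$, and into $\Sigma(1)$ otherwise. So the region at $A_i$ is $\Sigma(1-\lambda_i)$, and (1) gives the claim. ∎

**Proof: $z_2$ is the least upper bound**

Let $Q_i$ be the region of the chain $A_i,\dots,A_n$ for $E=A_n$. Then $Q_n$ has the summary $(1,0,1,\emptyset)$. No $Q_i$ equals $\{0\}$, since $A_n$ has positive probability.

*Case [4].* By (R2), the second and third entries of the summary of $Q_i$ are $\beta_i$ and $\gamma_i$. Induction on $j$ gives $G_j=g_1\circ\dots\circ g_{j-1}(1)$.

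(i) *Every term is an upper bound.* This is clear for $1$ and $\gamma_0$. Fix $k$. We claim that whenever $\alpha_{jk}<1$, we have $\zeta_{jk}>0$ and
$$s\le\alpha_{jk},\qquad s+\frac{1-\alpha_{jk}}{\zeta_{jk}}\,m\le1\qquad\text{on }Q_j.\tag{5}$$
For $j=k-1$ this follows from $s\le c_k$ and $m\le\gamma_{k-1}$. For the step from $j$ to $j-1$, note that $\alpha_{j-1,k}=f_j(\alpha_{jk})<1$ implies $l_j>0$, $\alpha_{jk}<v_j$ and
$$\frac{1-\alpha_{j-1,k}}{\zeta_{j-1,k}}=\frac{v_j-\alpha_{jk}}{\zeta_{jk}}.$$
So the step follows from Lemma 2.5(a) and (c). Taking $j=0$ shows that $M_k$ is an upper bound.

Now let $j\ge1$ and $\alpha_{jk}<v_j$, and put $b=(v_j-\alpha_{jk})/\zeta_{jk}$. By (5) and Lemma 2.5(c), $s+bm\le1$ on $Q_{j-1}$. Repeated use of Lemma 2.5(a) gives $s+bm\le G_j$ on $Q_0$. On the axis $t=0$ this reads $s\le G_j/(1+b)=N_{jk}$.

(ii) *Some term equals the supremum.* We run the following procedure.

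> Put $\alpha:=1$, $\zeta:=1$, $z:=\gamma_0$. For $i=n,\dots,1$:
>
> 1. If $\alpha<v_i$, put $z:=\min\big(z,\ G_i\zeta/(\zeta+v_i-\alpha)\big)$ and then $(\alpha,\zeta):=(f_i(\alpha),\ \zeta l_i/v_i)$. Otherwise put $\alpha:=1$.
> 2. If $c_i<\alpha$, put $(\alpha,\zeta):=(c_i,\gamma_{i-1})$.
> 3. If $\zeta<\alpha$, put $\alpha:=1$.
>
> Return $\min(z,\alpha)$.

We prove the following invariant, which holds once the links beyond $A_i$ have been processed.

- The region $Q_i$ has a summary $(\alpha,\beta_i,\gamma_i,S)$, where $S$ has been built by (R2).
- If $\alpha<1$, then $\zeta$ is the corner of this summary, $\alpha\le\zeta$, and $(\alpha,\zeta)=(\alpha_{ik},\zeta_{ik})$ for some $k>i$.

It holds for $i=n$. Let $(\alpha,\zeta)$ be the values before round $i$, and $(\alpha',\zeta')$ the values after step 2. Then $\alpha'=\min(1,f_i(\alpha),c_i)$, as (R2) prescribes. If $\alpha'=1$, there is nothing more to prove.

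Let $\alpha'<1$. By construction $(\alpha',\zeta')=(\alpha_{i-1,k},\zeta_{i-1,k})$ for some $k\ge i$. Moreover, $\zeta'$ equals either $\gamma_{i-1}$ or $(1-\alpha')/b$, where $(1,b)$ is the new pair of (R2). So one inequality of the new summary, other than $s\le\alpha'$, excludes all points with $s\ge\alpha'$ and $m>\zeta'$.

If $\zeta'<\alpha'$, that inequality excludes every point with $s\ge\alpha'$. Then $\alpha'$ may be replaced by 1, which justifies step 3.

If $\alpha'\le\zeta'$, we show that $(s',t')=(\alpha',\zeta'-\alpha')$ lies in $Q_{i-1}$. By (2), this makes $\zeta'$ the corner. There are two possibilities.

- The values come from step 1. Then $l_i>0$. Take $q=l_i$, $p=l_i/v_i$ and $X=p\alpha$. This $X$ is the left end of (3). Also $(X,m'-X)=p(\alpha,\zeta-\alpha)\in pQ_i$, by the invariant and (2).
- The values come from step 2. Take $q=u_i$, $p=r_i$ and $X=\gamma_{i-1}-r_i\beta_i=t'+u_i$. This $X$ is the left end of the nonempty interval (4). Hence $(X,m'-X)\in pQ_i$ and $X\le r_i$. Since $u_i\le s'\le1$, condition (3) holds.

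In both cases Lemma 2.6 applies, and the invariant is proved.

It follows that (R2) creates a pair in round $i$ exactly when step 1 finds $\alpha<v_i$. This pair is $(1,b)$ with $b=(v_i-\alpha)/\zeta$, and it reaches $A_0$ as $(G_i,b)$. The number entered into $z$ is $G_i/(1+b)$, which is some $N_{ik}$. The final $\alpha$ is 1 or some $M_k$. By (1), the procedure returns $\sup P(A_n|A_0)$, and the returned value is one of the terms in [4]. Together with (i), this proves [4].

*Case [5].* Let $\alpha_i,\beta_i$ be the first two entries of the summary of $Q_i$ produced by (R2) and (R3). Inspection of both rules gives
$$\beta_{i-1}=0\iff\beta_i=0\text{ and }v_i=1,$$
$$\alpha_{i-1}=0\iff(\alpha_i=0\text{ and }l_i=1)\text{ or }(\beta_i=0\text{ and }u_i=0).$$
Since $\alpha_n=1$ and $\beta_n=0$, the first two conditions in the definition of $\omega$ say that $\beta_h=0$ and that $\alpha_h=0$, respectively. So $Q_{h-1}=\Sigma(\omega)$ by (R3). Each earlier link replaces the width $\delta$ of the strip by $\min(1,f_i(\delta))$. As $f_i$ maps $[1,\infty)$ into itself, it suffices to take the minimum with 1 at the end. This proves [5].

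The numbers $\beta_i,\gamma_i,c_i,\lambda_i$ take one backward pass, and the $G_i$ take one forward pass. The procedure and case [5] take one pass each. So $O(n)$ operations suffice. ∎

From now on we write a link as $(l,u,v)$ and take $w=1$.

**Theorem 3.2 (Every term is needed)**
*Let $n\ge2$. Each of the $2+n(n+1)/2$ terms in [4] is, for some chain of $n$ links, strictly smaller than all the others.*

**Proof:** Links that are not mentioned are $(1,1,1)$. If $c_k\ge1$, in particular if $u_k=1$, then $M_k\ge1$ and $N_{jk}=\infty$ for all $j$.

*The term 1.* Let all links be $(1,1,\frac12)$. Then $\gamma_0=2^n$, and $M_k=2^{k-1}c_k>1$ for all $k$.

*The term $\gamma_0$.* Let links 1 and 2 be $(\frac12,\frac12,1)$. Then $\gamma_0=\frac14$, $M_1=N_{12}=\frac12$ and $M_2=\frac34$.

*The term $M_k$.* Let link $k$ be $(.2,.2,.2)$. Then $M_k=.2$, $\gamma_0=1$, and $N_{jk}=\frac59$ for all $j<k$.

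*The term $N_{jk}$.* Let link $j$ be $(.2,.8,.8)$ and link $k$ be $(.2,.2,.2)$. Let the links before $j$ be $(1,1,\theta)$, where $\theta<1$ is so close to 1 that $\rho=\theta^{1-j}<1.6$. Then $N_{jk}=.625\rho<1$, whereas $c_j=1.6$, $\gamma_0=\rho$ and $M_k=.85\rho$. For $j<i<k$ we get $N_{ik}=\frac23\rho$. For $i<j$, the term $N_{ik}$ is either infinite or equal to $.25\rho/(1-.6\,\theta^{i-j})>.625\rho$. ∎

**Example (Iterating PRC loses precision)**

Take the three links $(.9,.9,.9)$, $(.2,.8,.8)$, $(.2,.2,.2)$. The terms below 1 are $M_3=.95$, $N_{13}=\frac56$ and $N_{23}=\frac{11}{16}$. We may instead merge two adjacent links, by using PRC in both directions, and then apply PRC once more. Neither order is precise.

| Method | Merged link | Upper bound for $P(A_3\mid A_0)$ |
|---|---|---|
| PRC, eliminating $A_1$ first | $(.1,\ .9,\ .4)$ | $5/6\approx.833$ |
| PRC, eliminating $A_2$ first | $(0,\ .625,\ 0)$ | $.725$ |
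| Theorem 3.1 | – | $.6875$ |

### 3.2 Precise Bounds in Rule Trees

**Theorem 3.3 (Precise deduction in trees)**
*Let $T$ be a rule tree with $n\ge2$ links, let $A$ be any node, and let $F$ be a conjunction of distinct nodes, each possibly negated. The precise bounds for $P(F|A)$ are obtained by $O(n)$ applications of (R1)–(R5), and they can be computed with $O(n\log^2n)$ operations.*

**Proof:** Links are bidirectional, so we may take $A$ as the root. We work from the leaves upwards. At each node we start by (R1) with its literal in $F$, or with the sure event if it has none. We carry the region of each child across its link by (R2) or (R3), and merge it in by (R4). This yields $Q(T,F)$.

The same computation with complemented literals, the impossible event and (R5) yields $Q(T,\overline F)$. By Theorem 2.4 and (1) we obtain $\sup P(F|A)$ and $\inf P(F|A)=1-\sup P(\overline F|A)$.

It remains to count operations. Call an edge of a region *oblique* if it is parallel neither to an axis nor to the line $m=0$. We always use the summary in which $\alpha$ and $\beta$ are the suprema of $s$ and $t$, and $S$ lists just the oblique edges. These edges are consecutive on the boundary. By Theorem 2.4, a subtree with $k$ links has at most $k$ of them, and hence at most $k+5$ edges in all.

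We store the edge vectors of a polygon in boundary order, in a balanced search tree that supports splitting and joining. Each node of the search tree holds the sum of the vectors below it. One reference vertex and one common scale factor are kept separately, as are the two rays of an unbounded polygon. Scaling and translation then cost $O(1)$. Each of the following costs $O(\log n)$:

- finding an extreme vertex in a given direction, which also gives $\alpha,\beta,\gamma$ and, by (2), the corner $\zeta$;
- inserting an edge vector according to its direction;
- cutting by a half-plane, by locating the crossings with binary search and splitting off the part between them.

For (R2), observe that the map
$$(s,t)\mapsto r\,(s,t)+(1-u)\,(1,-1)$$
sends every line $s+bm=a$ to the line $s+bm=g(a)$. We therefore keep the oblique edges, prolong the first and last to rays, and apply this map. Then we cut by the remaining half-planes, of which there are at most six. If there is no oblique edge, we build the region directly. So (R2) costs $O(\log n)$, and so does (R3).

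Now let the two trees in (R4) or (R5) have $k_1\le k_2$ links. For (R4), cut $Q_2$ by the half-planes of $Q_1$. For (R5), insert the edge vectors of $Q_1$ into $Q_2$, starting from the common vertex at the origin, and cut by $s\le1$. If a summand is a strip, only the two widths are needed. The cost is $O((k_1+1)\log n)$.

There are $n$ merges. Whenever a link lies in the smaller tree, the tree containing it at least doubles in size. So the numbers $k_1$ sum to at most $n\log_2n$, and the total cost is $O(n\log^2n)$. ∎

**Example (A conclusion with negation)**

Let $A$ be linked to $B$ by $(.2,.8,.8)$. Let $B$ be linked to $C$ by $(.5,.5,.5)$ and to $C'$ by $(.9,.9,.9)$. At $B$, the region for $C$ has the summary $(.5,.5,1,\emptyset)$, and the region for $\overline{C'}$ is $\Sigma(.1)$. Their intersection has the summary $(.1,.5,.6,\emptyset)$. At $A$, rule (R2) gives $(.825,\ .7,\ .6,\ \{(1,\frac76)\})$. By (1),
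$$\sup P(C\,\overline{C'}\,|A)=\min\big(.825,\ .6,\ \tfrac6{13}\big)=\tfrac6{13}.$$
The bound is decided by the inequality that the interval $[.2,.8]$ contributes.

## 4 Summary and Outlook

Precise rule chaining has an analytical solution for chains of every length and for all admissible intervals. The regular case of the upper bound has quadratically many terms, each of them needed, and it can be evaluated in linear time. On trees, local propagation remains precise if polygons are passed along in place of intervals. For a basic premise this replaces the linear programs of [Luk 99] by a computation of nearly linear cost, and it admits negated conclusions and vanishing lower bounds.

We have not treated conjunctive premises or conditional independences, and we do not know whether the logarithmic factors in Theorem 3.3 can be removed. For arbitrary networks of rules, precise deduction is NP-hard ([Luk 99]). Networks with few cycles are the natural next case.
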